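# A Square-Root Law for the Advantage Implementation of Tabular Robust Asymmetrical Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust asymmetrical Q-learning (DRASQL) comes in two forms. Ma et al. prove tabular convergence for the direct form, but their experiments use an *advantage implementation* intended to stabilize training. We study how far the guarantee extends to this second form, for tabular problems with a deterministic nominal kernel, a fixed ergodic behavior policy and polynomially decaying step sizes. Let $H=1/(1-\gamma)$, let $R$ be the contamination fraction and $\tau$ the expectile level, and let the advantage table use $\beta$ times the step size of the Q-table.

We find the exact worst-case boundary of linear stability, and beyond it we construct MDPs on which the iterates almost surely fail to converge. For $R=1$, no shrinking and $\gamma\ge0.9$, such an MDP exists whenever $\tau\beta\le\frac12\sqrt H$, even with equal visit frequencies. Conversely, the iterates converge almost surely if $\tau\beta\ge4R\sqrt H$ under equal frequencies, and if $\tau\beta\ge32R\sqrt{H\log(4H)}$ under arbitrary ones. Both bounds come from a theorem on general sup-norm contractions, for which the usual small-gain argument needs a ratio of order $H$. The logarithm is necessary for the mean dynamics: for $R=1$, no shrinking, large $H$ and $\tau$ small enough in terms of $H$, they can have a periodic orbit with $\tau\beta$ of order $\sqrt{H\log H}$.

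## 1 Introduction

Robust reinforcement learning optimizes against the worst kernel in an uncertainty set. Its Bellman operator is usually nonlinear in the sampling distribution, so one transition does not give an unbiased target. Ma et al. overcome this for the $R$-$\tau$-contamination set. There the worst case is an expectile, which a second table can learn by asymmetrical regression. Their Theorem 3.5 proves convergence when both tables share a step size.

Their experiments use a different recursion, in which the second table learns the *difference* between the contaminated and nominal next-state values. For a deterministic nominal kernel and no clipping, the target Q-function is unchanged. One might therefore expect the convergence theorem to carry over.

It does not. A stored difference goes out of date as the Q-table moves, and this lag can amplify oscillations. Two-time-scale theory offers a remedy: let the ratio of the two step sizes tend to infinity (Borkar, 1997; Chandak et al., 2025). It does not identify the smallest constant ratio that works. Comparing the lag with the contraction gap $1-\gamma$ gives a sufficient ratio of order $H$. We show that the worst-case order is much smaller.

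Our results concern the tabular algorithm with a deterministic nominal kernel, under Assumption 2.1 below.

- We compute the exact worst-case boundary of linear stability. Beyond it, we give MDPs on which the Q-table almost surely has no limit, from every initialization.
- We prove almost-sure convergence once $\tau\beta$ is of order $\sqrt H$ under equal visit frequencies, or $\sqrt{H\log H}$ under arbitrary ones. Neither bound depends on the size of the MDP or on its smallest visit frequency.
- For $R=1$ without shrinking, the first order is optimal for the algorithm. The second is optimal for its mean dynamics, in the worst case over $\tau$.

## 2 Preliminary

### 2.1 Robust Markov Decision Process

Consider a finite MDP with discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Each state–action pair $i=(s,a)$ has a reward $r_i\in[0,1]$, a deterministic nominal successor $i^+$, and a contaminated kernel $\widetilde p_i$. For a table $Q$, write $V(s)=\max_aQ(s,a)$. All norms are sup norms.

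Fix $R\in(0,1]$ and $\tau\in(0,\frac12]$, and let $u(x)=\min\{\tau x,(1-\tau)x\}$. The expectile $e_\tau(Y)$ is the root $e$ of $\mathbb E\,u(Y-e)=0$. It is monotone and commutes with adding constants, so it is 1-Lipschitz.

Let $\widetilde\gamma\in(0,1]$ be the shrinking coefficient of Ma et al.; "no shrinking" means $\widetilde\gamma=1$. Let $\chi(x)$ be either $x$, as in their Equation (19), or the clip $\min\{x,0\}$, as in their Algorithm 3. Every result below holds for both choices. Define

$$D_i(Q)=e_\tau\big(\chi(\widetilde\gamma V(s'')-V(i^+))\big),\qquad T_i(Q)=r_i+\gamma V(i^+)+\gamma R\,D_i(Q),$$

where $s''\sim\widetilde p_i$. The map $D$ is 2-Lipschitz. The sum $V(i^+)+D_i(Q)$ is the expectile of $\widetilde\gamma V(s'')$ or of $\min\{\widetilde\gamma V(s''),V(i^+)\}$. Hence $T$ is a $\gamma$-contraction, with a fixed point $Q^*$. Without clipping or shrinking, $T$ is the robust Bellman operator of the $R$-$\tau$-contamination set (Ma et al., Proposition 3.2).

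### 2.2 Advantage Implementation

**Algorithm 1 (Tabular advantage implementation with step-size ratio $\beta>0$).** At step $k$, draw $a_k$ from the behavior policy, set $i_k=(s_k,a_k)$, and draw $s_k''\sim\widetilde p_{i_k}$. Update

$$\begin{aligned}Q_{k+1}(i_k)&=Q_k(i_k)+\alpha_k\big[r_{i_k}+\gamma V_k(i_k^+)+\gamma RA_k(i_k)-Q_k(i_k)\big],\\ A_{k+1}(i_k)&=A_k(i_k)+\beta\alpha_k\,u\big(\chi(\widetilde\gamma V_k(s_k'')-V_k(i_k^+))-A_k(i_k)\big).\end{aligned}$$

Leave the other entries unchanged and move to $s_{k+1}=i_k^+$.

Algorithm 3 of Ma et al. has one learning rate, which corresponds to $\beta=1$. Its target networks are treated in Proposition 3.4.

**Assumption 2.1.** *The behavior policy is fixed. The chain $(i_k)$ is irreducible and aperiodic on all pairs, with stationary law $\mu$. The step sizes are $\alpha_k=\alpha_0(k+1)^{-\rho}$, with $\alpha_0>0$ and $\rho\in(\frac12,1]$.*

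This assumption is in force throughout. The mean dynamics are

$$\begin{aligned}\dot Q_i&=\mu_i\big[r_i+\gamma V(i^+)+\gamma RA_i-Q_i\big],\\ \dot A_i&=\mu_i\beta\,\mathbb E\,u\big(\chi(\widetilde\gamma V(s'')-V(i^+))-A_i\big).\end{aligned}\tag{1}$$

Their only equilibrium is $(Q^*,D(Q^*))$. A *linearization* of (1) is a matrix obtained by fixing one action in every maximum and one branch in every occurrence of $u$ and $\chi$.

Two questions guide the next section.

- For which $\beta$ can the equilibrium be unstable?
- How large must $\beta$ be to guarantee convergence from every initialization?

## 3 Methodology

We first locate the stability boundary, then prove global convergence, and then show that unequal visit frequencies change the answer. The section ends with a comparison to earlier work.

### 3.1 Exact Stability Boundary

To see where instability comes from, take $\chi(x)=x$ and put $\widetilde Q_i=A_i+V(i^+)$. Then (1) becomes the mean dynamics of the direct form, with an extra term $\frac{d}{dt}V(i^+)$ in the equation for $\widetilde Q_i$. The following quantity measures the effect of this term.

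**Definition 3.1 (Loop gain).** *For $c>0$, let*

$$G(c)=\sup_{x\ge0}\frac{\widetilde\gamma R+\sqrt{(1-R)^2+x^2}}{\sqrt{(1+x^2)(1+c^2x^2)}}.\tag{2}$$

**Theorem 3.2.** *(a) If $\gamma G(\tau\beta)<1$, then for every MDP and behavior policy, all eigenvalues of every linearization of (1) have negative real part.*

*(b) If $\gamma G(\tau\beta)>1$, there is a three-action MDP with uniform $\mu$ on which, from every initialization, $Q_k$ almost surely does not converge.*

*Proof.* See Appendix B. □

**Corollary 3.3.** *Let $R=\widetilde\gamma=1$ and $\gamma\ge0.9$. There is $c_*\in(\frac12\sqrt H,\sqrt{H/2}\,]$ such that case (a) holds for $\tau\beta>c_*$ and case (b) holds for $\tau\beta<c_*$. Moreover, $c_*\sim\sqrt{H/2}$ as $\gamma\to1$.*

*Proof.* Squaring (2) shows that the boundary is

$$c_*^2=\sup_{x>0}\Big[\frac{2\gamma^2}{x(1+x^2)}-\frac{1-\gamma^2}{x^2}\Big].$$

For a lower bound, take $x_0=(1-\gamma^2)/\gamma^2$. For an upper bound, replace $1+x^2$ by 1 and maximize. This gives

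$$\frac{\gamma^4H}{1+\gamma}\cdot\frac{1-x_0^2}{1+x_0^2}\le c_*^2\le\frac{\gamma^4H}{1+\gamma}.\tag{3}$$

The left side exceeds $0.3H$ when $\gamma\ge0.9$. □

Target tables do not remove the instability. To model them, evaluate $V$ in (1) at $\bar Q$, replace $A_i$ in the first line by $\bar A_i$, and add the equations $\dot{\bar Q}=\sigma(Q-\bar Q)$ and $\dot{\bar A}=\sigma(A-\bar A)$.

**Proposition 3.4.** *Let $R=\beta=1$ and $\gamma\widetilde\gamma>2(\sqrt2-1)\approx0.828$. For every $\tau$ and every $\sigma>0$, there is an MDP on which the mean dynamics with target tables have an exponentially growing mode at the equilibrium.*

*Proof.* See Appendix B.4. □

### 3.2 Global Convergence

Stable linearizations do not by themselves imply global convergence. We obtain it from a statement about an arbitrary contraction, part of which is tracked by a second variable.

**Theorem 3.5.** *Let $T,D:\mathbb R^d\to\mathbb R^d$ be $\gamma$-Lipschitz and $L$-Lipschitz, respectively, with $L>0$. Let $\mu_i>0$, and let $c_i(t)\ge c$ be bounded and measurable. Suppose $(x,y)$ is a bounded solution on $(-\infty,0]$ of*

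$$\dot x_i=\mu_i\big[T_i(x)-x_i+\gamma(y_i-D_i(x))\big],\qquad \dot y_i=\mu_ic_i(t)\big[D_i(x)-y_i\big].\tag{4}$$

*Then $x$ is constantly equal to the fixed point of $T$, and $y=D(x)$, provided that either*

*(a) all $\mu_i$ are equal and $c\ge2L\sqrt H$, or*

*(b) $c\ge16L\sqrt{H\Lambda}$, where $\Lambda=\max\{1,\log(2LH)\}$.*

*Proof.* See Appendix C. □

The square root has a simple explanation. An oscillation of small frequency $\omega$ gains a fraction of order $\omega/c$ from the lag. It loses a fraction $1/H$ to discounting and a fraction of order $\omega^2$ to averaging. The two losses are equal at $\omega=H^{-1/2}$.

**Theorem 3.6 (Convergence of Algorithm 1).** *Suppose that $\mu$ is uniform and $\tau\beta\ge4R\sqrt H$, or that $\mu$ is arbitrary and $\tau\beta\ge32R\sqrt{H\log(4H)}$. Then $(Q_k,A_k)\to(Q^*,D(Q^*))$ almost surely, from every initialization.*

*Proof.* The slopes of $u$ lie in $[\tau,1-\tau]$. Hence $\mathbb E\,u(Y-A)=\xi\,(e_\tau(Y)-A)$ for some $\xi\in[\tau,1-\tau]$. So (1) has the form (4), with $x=Q$, $y=RA$, tracked map $RD$, $L=2R$ and $c=\tau\beta$. By Theorem 3.5, for any reward vector, the equilibrium is the only bounded solution of (1) on $(-\infty,0]$.

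Put $z_k=(Q_k,A_k)$ and work on the event of Lemma A.1. If $z_k$ were unbounded, we could apply the lemma at record times $k_m$ with $b_m=\|z_{k_m}\|\to\infty$. This would give a bounded solution with zero reward and norm 1 at time 0. That is impossible, because the equilibrium for zero reward is 0.

So $z_k$ is bounded. The lemma with constant $b_m$ now shows that every limit point of $z_k$ is the equilibrium. □

For $R=\widetilde\gamma=1$, $\gamma\ge0.9$ and uniform $\mu$, the value of $\tau\beta$ above which convergence is guaranteed therefore lies between $\frac12\sqrt H$ and $4\sqrt H$.

### 3.3 Unequal Visit Frequencies

Theorem 3.2(a) holds for every $\mu$, so the logarithm in Theorem 3.6 might look like an artifact of the proof. The next result shows that the mean dynamics need it.

**Theorem 3.7.** *There is an absolute constant $H_0$ with the following property. Let $R=\widetilde\gamma=1$ and $H\ge H_0$, and let $\tau$ be sufficiently small in terms of $H$. Then there are an MDP, a behavior policy, and $\beta$ with*

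$$\tfrac1{800}\sqrt{H\log H}\le\tau\beta\le\tfrac1{400}\sqrt{H\log H},$$

*for which (1) has a nonconstant periodic solution, although all its linearizations are stable.*

*Proof.* See Appendix D. □

A periodic solution is bounded on $(-\infty,0]$. Hence the dependence on $H$ in Theorem 3.5(b) is optimal.

### 3.4 Comparison with Related Results

- **Two-time-scale approximation.** Chandak et al. (2025) treat arbitrary-norm contractions with Markovian noise. They use a diverging step-size ratio, or a sufficiently large constant ratio when the slow recursion is noiseless. Sarkar & Aggarwal (2026) show that the tracking lag is of the order of the inverse ratio. Our question is the smallest safe ratio as a function of $H$.
- **Small-gain bounds.** Contraction analyses of singular perturbations compare the lag with the contraction rate of the slow system (Del Vecchio & Slotine, 2013). Here that comparison amounts to taking $\Psi(h)=h$ in Appendix C, and it requires $\tau\beta>4\gamma RH$.
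- **Learned corrections.** Operator splitting value iteration (Rakhsha et al., 2022) also corrects a nominal backup by the difference of two backups. Its contraction bound depends on the two kernels being close. We make no such assumption.
- **Averaged nonexpansive maps.** That averaging damps motion in any norm goes back to Baillon & Bruck (1996). Our identity (8) is a continuous-time form of Lemma 2.1 in Bravo et al. (2019). Applying it coordinatewise with a Hölder modulus lets us handle unequal rates. The lower bound in Appendix D uses the extension formula of McShane (1934), in the spirit of the extremal examples of Bravo & Cominetti (2018).

## 4 Numerical Illustration

The experiments of Ma et al. use $R=1$ and $\tau=0.2$. With these values and $\beta=1$, taking $x=1$ in (2) gives $G(0.2)\ge1.386\,\widetilde\gamma$. Algorithm 1 therefore fails on some MDP whenever $\gamma\widetilde\gamma\ge0.73$. Their Theorem 3.5 guarantees convergence of the direct form for every $\widetilde\gamma<1$.

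The table evaluates our bounds for the same $R$ and $\tau$, with $\widetilde\gamma=1$ and uniform $\mu$. The entries come from the formulas, not from simulation.

| $\gamma$ | Fails on some MDP, by (3) | Converges, by Theorem 3.6 | Small-gain requirement |
|---|---|---|---|
| 0.9 | $\beta\le8$ | $\beta\ge64$ | $\beta>180$ |
| 0.99 | $\beta\le34$ | $\beta\ge200$ | $\beta>1980$ |
| 0.999 | $\beta\le111$ | $\beta\ge633$ | $\beta>19980$ |

## 5 Conclusion

The tabular guarantee for DRASQL does not extend to its advantage implementation with equal step sizes, even for deterministic nominal kernels. A constant step-size ratio restores it. For $R=1$ without shrinking and with equal visit frequencies, the required ratio is $\Theta(\sqrt H/\tau)$. An extra factor of order $\sqrt{\log H}$ covers arbitrary frequencies.

Three limitations remain. For fixed $R<1$, we have not shown that the global bounds are tight. Theorem 3.7 concerns the mean dynamics at small $\tau$, and it does not show that the periodic orbit attracts the stochastic iterates. Stochastic nominal kernels and function approximation are not covered.

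## References

Baillon, J.-B. and Bruck, R. E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*. Dekker, 1996.

Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 29, 1997.

Borkar, V. S. and Meyn, S. P. The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38, 2000.

Brandière, O. and Duflo, M. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP, Probabilités et Statistiques*, 32, 1996.

Bravo, M. and Cominetti, R. Sharp convergence rates for averaged nonexpansive maps. *Israel Journal of Mathematics*, 227, 2018.

Bravo, M., Cominetti, R., and Pavez-Signé, M. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Mathematical Programming*, 175, 2019. arXiv:1705.09340.

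Chandak, S., Haque, S. U., and Bambos, N. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391, 2025.

Del Vecchio, D. and Slotine, J.-J. E. A contraction theory approach to singularly perturbed systems. *IEEE Transactions on Automatic Control*, 58, 2013.

Ma, X., Zhao, J., Chen, R., Liu, Z., and Ning, C. Bridging the sim-to-real gap with deep robust asymmetrical Q-learning. Manuscript.

McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A.-m. Operator splitting value iteration. *NeurIPS*, 2022. arXiv:2211.13937.

Sarkar, D. and Aggarwal, V. Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414, 2026.

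## A Limit Paths of Algorithm 1

Auxiliary symbols are local to each appendix unless stated otherwise.

The samples $X_k=(i_k,s_k'')$ form a finite irreducible Markov chain, with transition matrix $\Pi$ and stationary law $\nu$. Write Algorithm 1 as $z_{k+1}=z_k+\alpha_kF(z_k,r,X_k)$. The map $F$ is Lipschitz and positively homogeneous in $(z,r)$, and its $\nu$-average is the vector field (1).

Put $t_k=\sum_{j<k}\alpha_j$. Let $\bar z$ interpolate the points $(t_k,z_k)$ linearly, with $\bar z(t)=z_0$ for $t<0$. The following lemma is a version of the rescaling argument of Borkar & Meyn (2000).

**Lemma A.1.** *Almost surely, the following holds. Let $k_m\to\infty$ and $b_m\ge\max\{1,\max_{k\le k_m}\|z_k\|\}$, with $b_m\to b\in[1,\infty]$. Then a subsequence of the paths $\bar z(t_{k_m}+\cdot)/b_m$ converges locally uniformly on $(-\infty,0]$ to a bounded solution of (1) with reward $r/b$.*

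*Proof.* For any function $f$ of the sample, the Poisson equation $\hat f-\Pi\hat f=f-\nu f$ has a solution. It gives

$$f(X_k)-\nu f=[\hat f(X_k)-\Pi\hat f(X_{k-1})]+[\Pi\hat f(X_{k-1})-\Pi\hat f(X_k)].\tag{5}$$

The first bracket is a bounded martingale difference, and the second telescopes. Martingale convergence and summation by parts show that $\sum_k\alpha_k(f(X_k)-\nu f)$ converges almost surely. Fix an outcome where this holds for the indicator of each sample value $x$.

On every fixed bounded interval of shifted time, the fraction of time spent at $x$ then tends to $\nu(x)$. So the corresponding indicator functions of time converge weakly to $\nu(x)$. The rescaled paths are bounded by 1 and uniformly Lipschitz, and Arzelà–Ascoli gives a locally uniformly convergent subsequence. By homogeneity, they obey the recursion with reward $r/b_m$. Passing to the limit in its integral form yields (1). □

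## B Proof of Theorem 3.2 and Proposition 3.4

For $\operatorname{Re}z\ge0$, define

$$L_Q(z)=\frac1{z+1},\qquad L_A(z)=\frac c{z+c},\qquad \mathcal G_c(z)=|L_Q|\big(|1-RL_A|+\widetilde\gamma R|L_A|\big).$$

Substituting $z=\mathrm icx$ shows that $G(c)$ is the supremum of $\mathcal G_c$ on the imaginary axis. The function $\mathcal G_c$ is subharmonic and vanishes at infinity, so $\mathcal G_c\le G(c)$ on the closed right half-plane. By (2), $G$ is nonincreasing and lower semicontinuous.

### B.1 Stability

Every linearization has the form

$$\begin{aligned}\delta\dot Q_i&=\mu_i[\gamma\,\delta V(i^+)+\gamma R\,\delta A_i-\delta Q_i],\\ \delta\dot A_i&=\mu_ic_i\big[\theta_i\big(\widetilde\gamma\langle q_i,\delta V\rangle-\delta V(i^+)\big)-\delta A_i\big].\end{aligned}$$

Here $c_i\ge\tau\beta$, $q_i$ is a probability vector, and $\theta_i\in[0,1]$ is the weighted share of unclipped samples. Each $\delta V(s)$ is a coordinate of $\delta Q$.

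Suppose an eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ge0$. Its eigenvector has $\delta Q\ne0$, since otherwise the second equation forces $\delta A=0$. Choose $i$ maximizing $|\delta Q_i|$. Eliminating $\delta A_i$, with $z=\lambda/\mu_i$ and $c=c_i$, gives

$$1\le\gamma|L_Q|\big(|1-\theta_iRL_A|+\theta_i\widetilde\gamma R|L_A|\big).$$

The right side is convex in $\theta_i$. It is at most $\gamma$ at $\theta_i=0$, and at most $\gamma G(c_i)\le\gamma G(\tau\beta)<1$ at $\theta_i=1$. This contradiction proves (a).

### B.2 An Unstable MDP

Suppose $\gamma G(\tau\beta)>1$. Choose $\epsilon\in(0,1)$ so small that $c=\beta[(1-\epsilon)\tau+\epsilon(1-\tau)]$ satisfies $\gamma G(c)>1$. Moving right from a point of the imaginary axis where $\gamma\mathcal G_c>1$, we find $z$ with $\operatorname{Re}z>0$ and $\gamma\mathcal G_c(z)=1$. Aligning phases gives unit complex numbers $\zeta_1,\zeta_2$ such that

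$$\gamma L_Q(z)\big[(1-RL_A(z))\zeta_1+\widetilde\gamma RL_A(z)\zeta_2\big]=1.\tag{6}$$

The left side is holomorphic and nonconstant in $z$. By Rouché's theorem, a root with positive real part survives small changes of $\zeta_1$ and $\zeta_2$. We may thus assume $\zeta_1=\zeta^d$ and $\zeta_2=\zeta^{d'}$, where $\zeta=e^{2\pi\mathrm i/n}$ and $n,d,d'$ are integers.

Take the states $(j,l)\in\mathbb Z_n\times\{0,1,2\}$, with the following transitions.

| Action | Nominal successor | Contaminated successor |
|---|---|---|
| 0 | $(j,0)$ | $(j,0)$ |
| 1 | $(j+1,1)$ | $(j+1,1)$ |
| 2 | $(j+d,2)$ | $(j+d',0)$ with probability $\epsilon$, otherwise $(j+d',1)$ |

The nominal graph is strongly connected, has loops, and has three incoming pairs at each state. The uniform behavior policy therefore satisfies Assumption 2.1, with uniform $\mu$.

Prescribe $Q^*((j,l),a)=\frac12+\kappa(l-\mathbf 1\{a\ne2\})$, and define $r$ by $T(Q^*)=Q^*$. At $\kappa=0$, every reward equals $\frac12[1-\gamma+\gamma R(1-\widetilde\gamma)]\in(0,1)$. So the rewards lie in $[0,1]$ for small $\kappa>0$.

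At the equilibrium, action 2 is strictly greedy. Its two advantage targets are distinct and negative, and their expectile lies strictly between them. Let $v_k$ be the deviation of the action-2 entries of $z_k$ from equilibrium. While $z_k$ is in a small bounded neighborhood $U$ of the equilibrium,

$$v_{k+1}=v_k+\alpha_k\big(M(X_k)v_k+\xi(X_k)\big)$$

for some matrices $M(x)$ and vectors $\xi(x)$. The vector $\xi(X_k)$ has mean zero given $i_k$. It vanishes unless $a_k=2$, in which case it has exactly one nonzero entry, at the $A$-coordinate of $i_k$.

The mean matrix is $\nu M=J/(9n)$, where $J$ is given by

$$\begin{aligned}\delta\dot Q_{j,l}&=\gamma\,\delta Q_{j+d,2}+\gamma R\,\delta A_{j,l}-\delta Q_{j,l},\\ \delta\dot A_{j,l}&=c\big[\widetilde\gamma(q_0\,\delta Q_{j+d',0}+q_1\,\delta Q_{j+d',1})-\delta Q_{j+d,2}-\delta A_{j,l}\big].\end{aligned}$$

Here $q_0=\beta\epsilon(1-\tau)/c$ and $q_1=1-q_0$. At the root $z$ of (6), put

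$$p_2=\gamma L_Q(1-RL_A)\zeta^d,\qquad p_l=\gamma\widetilde\gamma RL_QL_A\zeta^{d'}q_l\quad(l=0,1).$$

These numbers are nonzero, and they sum to 1 by (6). Substitution shows that the functional

$$Y(v)=\sum_{j,l}\zeta^{-j}p_l\Big(\delta Q_{j,l}+\frac{\gamma R}{z+c}\,\delta A_{j,l}\Big)$$

satisfies $Y(Jv)=zY(v)$. Put $\lambda=z/(9n)$.

### B.3 Almost-Sure Nonconvergence

We follow the idea of Pemantle (1990) and Brandière & Duflo (1996). Let $\mathcal F_k=\sigma(X_0,\dots,X_{k-1})$. Apply (5) to $f(x)=Y\circ M(x)$, whose mean is $\lambda Y$. With $N_k=\Pi\hat f(X_{k-1})$, define

$$W_k=Y(v_k)+\alpha_kN_kv_k,\qquad \eta_k=Y(\xi(X_k))+\mathbf 1\{z_k\in U\}\,(\hat f(X_k)-N_k)v_k.$$

The $\eta_k$ are bounded martingale differences. Action 2 has conditional probability $\frac13$, and all coefficients of $Y$ are nonzero. After shrinking $U$, we therefore have $\mathbb E[|\eta_k|^2\mid\mathcal F_k]\ge\delta$ for a constant $\delta>0$.

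Since $\alpha_k-\alpha_{k+1}=O(\alpha_k^2)$, Equation (5) gives, whenever $z_k\in U$,

$$W_{k+1}=(1+\alpha_k\lambda)W_k+\alpha_k\eta_k+O(\alpha_k^2),$$

with a deterministic constant. Put

$$\pi_{m,k}=\alpha_k\prod_{j=m}^k(1+\alpha_j\lambda)^{-1},\qquad S_m=\sum_{k\ge m}\pi_{m,k}\eta_k,\qquad \sigma_m^2=\sum_{k\ge m}|\pi_{m,k}|^2.$$

Let $E_m$ be the event that $z_k\in U$ for all $k\ge m$. On $E_m$, the sequence $W_k$ is bounded, while $\prod_j|1+\alpha_j\lambda|=\infty$. Solving the recursion and using Cauchy–Schwarz gives

$$|W_m+S_m|\le C\sigma_m\Big(\sum_{k\ge m}\alpha_k^2\Big)^{1/2}=o(\sigma_m)\quad\text{on }E_m.$$

Given $\mathcal F_m$, the second moment of $|W_m+S_m|$ is at least $|W_m|^2+\delta\sigma_m^2$. By Burkholder's inequality, its fourth moment is at most $C'(|W_m|^2+\sigma_m^2)^2$. Paley–Zygmund then gives $\mathbb P(E_m\mid\mathcal F_m)\le1-\delta'$ for a constant $\delta'>0$ and all large $m$.

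For $m\ge m_0$ we have $E_{m_0}\subset E_m$, so Lévy's zero–one law forces $\mathbb P(E_{m_0})=0$. Thus $z_k$ almost surely does not converge to the equilibrium.

Finally, suppose $Q_k$ converges, on the event of Lemma A.1. Once $\beta\alpha_k\le1$, each update of $A_k$ is a convex combination with a bounded target, so $A_k$ is bounded. Every limit path given by the lemma has constant $Q$. By the first line of (1), it also has constant $A$, so it is the equilibrium. Hence $z_k$ converges to the equilibrium, which has probability zero. This proves (b). □

### B.4 Target Tables

Use the same family of MDPs and rescale time so that $\mu_i=1$. Because $\mu_i=1/(9n)$ in the original time, the rescaled target rate is $\sigma'=9n\sigma$. A mode $\delta\bar Q_{j,l}=\zeta^je^{zt}$ exists if (6) holds with $L_Q$ and $L_A$ both multiplied by $\sigma'/(z+\sigma')$. Use these modified factors from now on.

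On the imaginary axis, $c\le1$ gives $|L_Q|\ge|L_A|$. Also $\operatorname{Re}(1/L_A)\le1$, which gives $|1-L_A|^2\ge1-|L_A|^2$. At a frequency where $|L_A|=\cos\frac\pi8$,

$$\gamma\mathcal G_c\ge\gamma\widetilde\gamma\cos\tfrac\pi8\big(\sin\tfrac\pi8+\cos\tfrac\pi8\big)=\gamma\widetilde\gamma\,\tfrac{1+\sqrt2}2>1.$$

This holds for every $\sigma'\in(0,\infty]$. As in B.2, suitable phases then give a root of (6) with positive real part.

For the given $\sigma$, start from the root for $\sigma'=\infty$. As $n\to\infty$, we have $\sigma'\to\infty$, and the $n$-th roots of unity approximate both phases. Rouché's theorem preserves the root for large $n$. This proves Proposition 3.4. □

## C Proof of Theorem 3.5

We use the following consequence of variation of constants. Let $y$ and $E$ be bounded on the past, with $\dot y=k(t)(E(t)-y)$ and $k\ge k_0>0$. Then

$$y(t)=\mathbb E\,E(t-S),\qquad \mathbb P(S>v)=e^{-\int_{t-v}^tk},\qquad \mathbb ES\le1/k_0.\tag{7}$$

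Let $\Psi(h)$ be $1-e^{-\omega h}$ with $\omega>0$, or $h^p$ with $0<p\le1$. Since $x$ is bounded and Lipschitz,

$$M=\sup_{t\le0,\ h>0}\frac{\|x(t)-x(t-h)\|}{\Psi(h)}<\infty.$$

We will show that $M=0$.

Fix $i$ and put $\ell=1/\mu_i$. By (7) and the concavity of $\Psi$, the lag $e_i=y_i-D_i(x)$ satisfies $|e_i|\le LM\Psi(\ell/c)$.

Let $b_i=T_i(x)+\gamma e_i$, and let $X,X'$ be independent standard exponential variables. Then $x_i(t)=\mathbb E\,b_i(t-\ell X)$, and memorylessness gives

$$x_i(t)-x_i(t-h)=\mathbb E\big[(b_i(t-\ell X)-b_i(t-h-\ell X'))\,\mathbf 1\{\ell X<h\}\big].\tag{8}$$

Put $Z=(h-\ell X+\ell X')\mathbf 1\{\ell X<h\}$ and $q=1-e^{-h/\ell}$. It follows that

$$|x_i(t)-x_i(t-h)|\le\gamma M\big[\mathbb E\Psi(Z)+2Lq\,\Psi(\ell/c)\big].$$

It therefore suffices to prove

$$\mathbb E\Psi(Z)+2Lq\,\Psi(\ell/c)\le(1+1/H)\Psi(h).\tag{9}$$

Indeed, (9) gives $M\le(1-H^{-2})M$, so $M=0$. Then $x$ is constant, $e=0$ and $T(x)=x$.

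In case (a), we rescale time to get $\ell=1$. In case (b), we use $\Psi(h)=h^p$, for which (9) is invariant under scaling $h$ and $\ell$ together. So we may take $\ell=1$ in both cases.

Write $\psi_\omega(h)=1-e^{-\omega h}$ and

$$I=\mathbb E[e^{-\omega Z};X<h]=\frac1{1+\omega}\int_0^he^{-\omega(h-v)-v}\,dv\ge0.$$

Integration gives $(1-\omega^2)I=q-\psi_\omega(h)$. Hence $I\ge q-\psi_\omega(h)$, and

$$\mathbb E\psi_\omega(Z)=q-I=\psi_\omega(h)-\omega^2I\le\min\big\{\psi_\omega(h),\ (1+\omega^2)\psi_\omega(h)-\omega^2q\big\}.\tag{10}$$

**Case (a).** Take $\Psi=\psi_\omega$ with $\omega=H^{-1/2}$. Then $2L\Psi(1/c)\le2L\omega/c\le\omega^2$, and (10) gives (9).

**Case (b).** Take $p=\Lambda/(1+\Lambda)$ and use the representation

$$h^p=\kappa\int_0^\infty\psi_\omega(h)\,\omega^{-1-p}\,d\omega,\qquad \kappa=\frac{p(1-p)}{\Gamma(2-p)}\ge\frac1{4\Lambda}.$$

Set $w^2=2/(\kappa H)\le8\Lambda/H$. For $\omega>w$, use the first bound in (10). For $\omega\le w$, use the second, together with $\omega^2\psi_\omega(h)\le\omega^2(\omega h)^p$. Integrating gives

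$$\mathbb EZ^p\le\Big(1+\frac{\kappa w^2}2\Big)h^p-\frac{\kappa w^{2-p}}{2-p}\,q\le\Big(1+\frac1H\Big)h^p-\frac q{Hw^p}.$$

Thus (9) holds if $c\ge w(2LH)^{1/p}$. Since $(2LH)^{1/p}=2LH\,(2LH)^{1/\Lambda}\le2eLH$ and $2e\sqrt8<16$, the hypothesis is sufficient. □

## D Proof of Theorem 3.7

We first show that the lag can enlarge any prescribed increment of a certain periodic wave. We then build an MDP that reconstructs the wave from these enlarged increments.

Set

$$c=\frac{\sqrt{H\log H}}{400},\qquad \beta=\frac c{2\tau(1-\tau)},\qquad N=\lfloor H^{1/4}\rfloor,\qquad B=\log N,\qquad w=\sqrt{B/H}.$$

Then $c/2\le\tau\beta\le c$. Choose $H_0$ so large that $H\ge H_0$ implies

$$\gamma\ge0.9,\qquad B\ge\tfrac15\log H,\qquad 5Nw\le1,\qquad c/2>\sqrt{H/2}.$$

In particular, $1\le c\le B/(160w)$. All linearizations are stable by Corollary 3.3.

### D.1 Enlarging One Increment

Work on the circle $\mathbb T=\mathbb R/4\mathbb Z$, with distance $d\le2$. Let $g$ be the odd $C^1$ function determined by

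$$g'(t)=\min\{B,\log(1/|t|)\}\quad(|t|\le1),\qquad g(t+2)=-g(t).$$

For $h\in[0,2]$, put $\Psi(h)=2g(h/2)$. This function is nondecreasing, and $\Psi(h)\le Bh$, with equality for $h\le2/N$.

Call $\phi:\mathbb T\to[-1,1]$ *admissible* if $|\phi(t)-\phi(\theta)|\le\Psi(d(t,\theta))$ for all $t,\theta$. Admissibility is preserved by translation and negation. The function $g$ is admissible, because $g'$ is even, is nonincreasing on $[0,2]$, and changes sign under a shift by 2. Every sinusoid with frequency $\omega\in\frac\pi2\mathbb Z$, $\omega\ge N$, and amplitude $B/\omega$ is also admissible.

A *channel* with time constant $\ell$ and periodic inputs $(\phi,f)$ is the unique periodic solution $(x,y)$ of

$$\ell\dot y=c(\phi-f-y),\qquad \ell\dot x=f+y-x.\tag{11}$$

For smooth $f$, applying (7) to $f+y$ and then to $x$ gives

$$x(t)=\mathbb E\big[\phi(t-\ell S)+(\ell/c)f'(t-\ell S)\big],\qquad S=X+X'/c,\tag{12}$$

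where $X,X'$ are independent standard exponential variables.

**Lemma D.1.** *For distinct $\theta,t\in\mathbb T$, there is a channel with admissible inputs, the first a translate of $\pm g$, and with $\ell\in[w/N,w]$, such that*

$$x(t)-x(\theta)\ge\gamma^{-2}\Psi(d(t,\theta))+w^2d(t,\theta).$$

*Proof.* Put $a=d(t,\theta)/2$, $m=\max\{a,1/N\}$ and $\ell=wm$. By translation and negation, assume $t=\ell\,\mathbb ES+a$ and $\theta=\ell\,\mathbb ES-a$.

Take $\phi=g$. Its contribution to the increment in (12) is $\Psi(2a)-\mathbb E\Delta(\ell|S-\mathbb ES|)$, where

$$\Delta(v)=2g(a)-g(a-v)-g(a+v)=\int_{-a}^a[g'(s)-g'(s+v)]\,ds.$$

We claim that $\Delta(v)\le36av^2/m^2$ for all $v\ge0$. Note that $g(a)\le a(1+\log(1/m))\le a/m$. There are three cases.

- *Suppose $v\le m/2$.* If $a\le m/2$, then $g'$ is constant on the relevant interval and $\Delta=0$. Otherwise $|g''|\le2/m$ almost everywhere on $[a-v,a+v]$, so $\Delta\le2v^2/m\le4av^2/m^2$.
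- *Suppose $v>m/2$ and $a+v\le1$.* On $[-1,1]$ we have $g'(s)\ge\log(1/m)-|s|/m$. Hence $\Delta\le2a(1+(a+v)/m)\le20av^2/m^2$.
- *Suppose $v>m/2$ and $a+v>1$.* Then $v>1/3$. Admissibility of $g$ gives $\Delta\le4g(a)\le4a/m\le36av^2/m^2$.

Since $\operatorname{Var}S\le2$, the contribution of $g$ is at least $\Psi(2a)-72aw^2$.

Next choose $\omega\in\frac\pi2\{N,\dots,3N\}$ with $|\sin\omega a|\ge a/(2m)$. If $a\le1/N$, then $\omega=\pi N/2$ works. Otherwise the candidate angles $\omega a$ span more than $\pi$ in steps of at most $\pi/2$, so one of them has $|\sin\omega a|\ge\frac12$.

Let $f$ be a sinusoid with frequency $\omega$ and amplitude $B/\omega$. Since $\omega\ell\le5Nw\le1$ and $c\ge1$, the sinusoid $\mathbb Ef'(\cdot-\ell S)$ has amplitude at least $B/2$. With the best phase, $f$ contributes at least

$$\frac\ell c\,B\,|\sin\omega a|\ge\frac{Baw}{2c}\ge80aw^2.$$

The total increment is thus at least $\Psi(2a)+8aw^2$. Finally, $(\gamma^{-2}-1)\Psi(2a)\le(3/H)\,2aB=6aw^2$. □

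### D.2 Closing the Loop

Let $\Theta\subset\mathbb T$ consist of $n$ equally spaced points, with $n$ chosen below. For each ordered pair $j$ of distinct grid points, take a channel from Lemma D.1, with inputs $(g_j,f_j)$ and time constant $\ell_j$. Let $\Phi$ be the indexed family of all these inputs.

Put $\epsilon=w^3/(6N)$. Let $\mathcal K$ be the closed convex set of families $(\hat\phi)_{\phi\in\Phi}$ of continuous functions on $\mathbb T$ with $\|\hat\phi-\phi\|\le\epsilon$. For such a family, let $(\hat x_j,\hat y_j)$ solve (11) with inputs $(\hat g_j,\hat f_j)$. The inputs are bounded by 2, so

$$|\hat y_j|\le4,\qquad|\hat x_j|\le6,\qquad|\dot{\hat x}_j|\le K:=12N/w.$$

By linearity, the same bounds applied to the perturbation show that it changes $\dot x_j$ by at most $6\epsilon/\ell_j\le w^2$. The slack in Lemma D.1 absorbs this change. Hence

$$\gamma^2\max_j[\hat x_j(t)-\hat x_j(\theta)]\ge\Psi(d(t,\theta))\qquad(t,\theta\in\Theta).$$

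For $\phi\in\Phi$ and $\theta\in\Theta$, define

$$U_{\phi,\theta}(t)=\phi(\theta)+\gamma^2\max_j[\hat x_j(t)-\hat x_j(\theta)].$$

These functions are $K$-Lipschitz and bounded by 13. By admissibility, $\min_\theta U_{\phi,\theta}(t)=\phi(t)$ at every grid point $t$.

We now make three choices, each uniform over $\mathcal K$.

1. Choose $n$ with $2(K+B)/n\le\epsilon/3$. Then $\min_\theta U_{\phi,\theta}$ is within $\epsilon/3$ of $\phi$ everywhere.
2. Let $E_\phi(t)$ be the $\tau$-expectile of $U_{\phi,\theta}(t)$ for uniform $\theta\in\Theta$. It is $K$-Lipschitz in $t$. The expectile equation gives $0\le(1-\tau)(E_\phi-\min_\theta U_{\phi,\theta})/n\le26\tau$. Require $\tau\le\epsilon/(156n)$, so that $\|E_\phi-\phi\|\le2\epsilon/3$.
3. Let $(Y_\phi,\check\phi)$ be the periodic solution of
$$\dot Y_\phi=\frac{\kappa\beta}n\sum_{\theta\in\Theta}u(U_{\phi,\theta}-Y_\phi),\qquad \dot{\check\phi}=\kappa(Y_\phi-\check\phi).\tag{13}$$
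It exists and is unique, because each scalar period map is a contraction. By (7), $\|\check\phi-E_\phi\|\le K/(\kappa\tau\beta)+K/\kappa$. Choose $\kappa$ so that this is at most $\epsilon/3$.

The map $(\hat\phi)\mapsto(\check\phi)$ now sends $\mathcal K$ into itself. Each of its stages is Lipschitz in the uniform norm; for $Y_\phi$ this follows from the scalar comparison principle. Its image is uniformly bounded and uniformly Lipschitz in time, and so is relatively compact. Schauder's theorem gives a family with $\check\phi=\hat\phi$ for every $\phi$. Fix this family.

### D.3 Realization as an MDP

The states are $\mathsf{Top}$, $\mathsf{Min}(\phi,b)$ and $\mathsf{Max}(\phi,\theta)$, where $\phi\in\Phi$, $b\in\{-9,9,18\}$ and $\theta\in\Theta$. We specify the main actions, a weight that plays the role of $\mu_i$, and a solution of (1).

- **At $\mathsf{Top}$,** one action returns to $\mathsf{Top}$ under both kernels. Its reward is $20(1-\gamma)$ and its weight is 1. Set $Q=20$ and $A=0$.
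- **At $\mathsf{Min}(\phi,b)$,** one action has nominal successor $\mathsf{Top}$ and contaminated successor $\mathsf{Max}(\phi,\theta)$ with $\theta$ uniform. Its reward is $b$ and its weight is $\kappa$. Set $Q=b+\hat\phi$ and $A=Y_\phi/\gamma-20$.
- **At $\mathsf{Max}(\phi,\theta)$,** there is one action for each channel $j$. Its nominal successor is $\mathsf{Min}(f_j,18)$. Its contaminated successor is $\mathsf{Min}(g_j,9)$ with probability $1-\tau$, and $\mathsf{Min}(g_j,-9)$ otherwise. Its reward is $r=\phi(\theta)/\gamma-\gamma\hat x_j(\theta)$ and its weight is $1/\ell_j$. Set $Q=r+\gamma\hat x_j$ and $A=\hat y_j-18$.

Then $V(\mathsf{Max}(\phi,\theta))=U_{\phi,\theta}/\gamma$, and all values lie in $[-20,20]$. Every difference $V(s'')-V(i^+)$ is nonpositive, so the clip has no effect.

At the $\mathsf{Min}$ states, (1) is exactly (13). At the $\mathsf{Max}$ states, put $e=\hat g_j-\hat f_j-\hat y_j$. Since $|e|\le8$,

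$$\beta\big[(1-\tau)\,u(e+9)+\tau\,u(e-9)\big]=2\tau(1-\tau)\beta e=ce.$$

So (1) is exactly (11) there.

It remains to realize the weights by a behavior policy. For each nominal transition above, add a reverse action with the same weight. Add self-loops of weight 1 if needed to equalize the action sets. Give every added action reward $-100$ and a contaminated kernel equal to its nominal kernel. Its entries $A=0$ and periodic $Q\le-80$ solve (1) without affecting any maximum.

Incoming and outgoing weights now agree at each state. The nominal graph is strongly connected and has a loop. Choosing actions in proportion to their weights therefore satisfies Assumption 2.1, and it makes $\mu$ proportional to the weights. The constant of proportionality only rescales time.

Finally, since $\widetilde\gamma=1$, the dynamics are preserved by $(r,Q,A)\mapsto(\lambda r+b,\ \lambda Q+bH,\ \lambda A)$ for any $\lambda>0$ and $b\in\mathbb R$. This lets us place the rewards in $[0,1]$. The solution is nonconstant, because each $\hat g_j$ is within $\epsilon$ of a translate of $\pm g$, whose oscillation is $2(1-1/N)>2\epsilon$. □
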